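# A sorting proof of the Frey–Ozturk theorem on judgment ranking

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $m$ independent, identically distributed units are ranked by an arbitrary, possibly inaccurate, procedure. Frey and Ozturk (2011) proved that at any fixed point, the possible vectors of in-stratum cumulative distribution function (CDF) values are exactly the convex combinations of the permutations of the vector given by perfect ranking. Their argument derives a system of linear constraints and then finds the vertices of the resulting polytope. We give a proof that needs neither step: we sort the judgment order statistics by a fixed sequence of pairwise comparisons and observe what one comparison does to two CDF values. We also give short, self-contained proofs that the constraints are necessary and sufficient and that the set of all possible vectors is convex.

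**Keywords** Convexity · Imperfect ranking · Judgment post-stratification · Ranked-set sampling · Sorting network

## 1 Introduction

Ranked-set sampling (McIntyre 1952) and judgment post-stratification (MacEachern et al. 2004) both supplement costly measurements with cheap comparisons. Each measured unit belongs to a set of $m$ units that has been ranked without measurement, and its rank assigns it to one of $m$ strata. When the ranking is perfect, the strata have the distributions of the order statistics. In practice the ranker makes errors, and these errors may depend on the values being ranked.

Frey and Ozturk (2011, Theorem 2) determined which in-stratum CDF values such a ranker can produce at a fixed point. The possible vectors form the convex hull of the permutations of the vector of order-statistic CDF values. They used this description to construct estimators that require no model for the ranking errors. It is easy to see that every point of the hull is possible, so the substance of the theorem is that no other point is.

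The original proof of this fact has two stages. The first bounds the sum of the CDF values over each subset of the strata. The second finds the vertices of the polytope defined by these bounds, by counting the constraints that are active at a vertex and determining which constraints can be active together. One could replace the second stage with a theorem of Rado (1952), according to which a vector majorized by $\mathbf a$ is a convex combination of permutations of $\mathbf a$. That moves the work into Rado's theorem. Its standard proofs use either a separating hyperplane or a sequence of two-coordinate transfers, chosen so that all the partial-sum inequalities survive each step (see Marshall et al. 2011; Nathanson 2021).

In this paper, we go from the ranking to the convex hull directly. We sort the random variables themselves, and the transfers then arise automatically, on a list of pairs that depends only on $m$. There are no subset inequalities to derive or preserve, and no result about polytopes, separation, or doubly stochastic matrices is used.

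The ingredients have appeared in other settings. Two-coordinate transfers are classical (Hardy et al. 1934). The closest earlier work is that of Goemans (2015), who used sorting networks to represent the convex hull of the permutations of a vector as the projection of a polytope with few facets, and of Lim and Wright (2014, Appendix B.1), who verify that representation by carrying membership in the hull backward through one comparison at a time. Our proof uses the same backward step. Pinelis (2019) uses pointwise sorting to deduce inequalities for order statistics from the case of two variables. Our contribution is to observe that the marginal CDF values of a random vector being sorted satisfy the hypothesis of the backward step, and that this alone gives the difficult half of the Frey–Ozturk theorem.

We prove the theorem in Sect. 2. In Sect. 3, we obtain the accompanying results of Frey and Ozturk on constraints, vertices, and convexity. Section 4 follows the proof through a small example, and Sect. 5 contains conclusions and two extensions.

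## 2 The characterization

In this section, we fix the notation and prove the main theorem. Let $m>1$, and let $X_1,\dots,X_m$ be independent with a common CDF $F$, which need not be continuous. A *ranking* is a random permutation $R$ of $\{1,\dots,m\}$. It may depend in any way on the values, on covariates, and on additional randomization. The judgment order statistics are $X_{[i]}\equiv X_{R(i)}$, and the true order statistics are $X_{(1)}\le\dots\le X_{(m)}$, with ties broken by index.

Fix a point $t$, and put $r\equiv F(t)$. The vector of in-stratum CDF values is $\mathbf p\equiv(p_1,\dots,p_m)$, where $p_i\equiv P(X_{[i]}\le t)$. The number $S$ of values not exceeding $t$ is binomial with parameters $m$ and $r$. Perfect ranking therefore gives the vector $\mathbf o\equiv(o_1,\dots,o_m)$ with

$$
o_i\equiv P(X_{(i)}\le t)=P(S\ge i)=B(r;i,m+1-i), \tag{1}
$$

where $B(\cdot;\alpha,\beta)$ denotes the beta CDF. For $\mathbf a\in\mathbb R^m$, write $H(\mathbf a)$ for the set of convex combinations of the vectors $(a_{\pi(1)},\dots,a_{\pi(m)})$, where $\pi$ runs over all permutations. This set contains $\mathbf a$, is convex, and is unchanged when coordinates are permuted. We need one elementary fact about it.

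**Lemma 1** *Suppose that $\mathbf a,\mathbf b\in\mathbb R^m$ agree outside two coordinates $i$ and $j$, and that*

$$
a_i+a_j=b_i+b_j,\qquad b_j\le a_i\le b_i .
$$

*Then $H(\mathbf a)\subseteq H(\mathbf b)$.*

*Proof* Write $a_i=\lambda b_i+(1-\lambda)b_j$ with $\lambda\in[0,1]$. Then $a_j=\lambda b_j+(1-\lambda)b_i$, so $\mathbf a$ is a convex combination of $\mathbf b$ and the vector obtained by interchanging $b_i$ and $b_j$. Thus $H(\mathbf b)$ contains $\mathbf a$, and hence all convex combinations of permutations of $\mathbf a$. □

**Theorem 1** (Frey and Ozturk 2011, Theorem 2) *For any $F$ and $t$ with $F(t)=r$, the set of vectors $\mathbf p$ produced by rankings is exactly $H(\mathbf o)$.*

*Proof* For a random vector $\mathbf Z$, let $\mathbf q(\mathbf Z)$ have coordinates $q_i(\mathbf Z)\equiv P(Z_i\le t)$. To *compare* positions $i<j$ is to replace $Z_i$ by $\min(Z_i,Z_j)$ and $Z_j$ by $\max(Z_i,Z_j)$. Call the result $\mathbf Z'$. The two positions hold the same pair of values as before, and $Z_i'\le Z_i\le Z_j'$. Hence

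$$
q_i(\mathbf Z)+q_j(\mathbf Z)=q_i(\mathbf Z')+q_j(\mathbf Z'),\qquad
q_j(\mathbf Z')\le q_i(\mathbf Z)\le q_i(\mathbf Z'),
$$

and Lemma 1 gives

$$
H(\mathbf q(\mathbf Z))\subseteq H(\mathbf q(\mathbf Z')). \tag{2}
$$

Now take any ranking, start from $(X_{[1]},\dots,X_{[m]})$, and compare position 1 with positions $2,\dots,m$ in turn. This leaves $X_{(1)}$ in position 1. Comparing position 2 with positions $3,\dots,m$ then leaves $X_{(2)}$ in position 2, and so on. This fixed sequence of comparisons ends at $(X_{(1)},\dots,X_{(m)})$. Applying (2) at each step, we obtain $\mathbf p\in H(\mathbf p)\subseteq H(\mathbf o)$.

For the converse, we use the same construction as Frey and Ozturk. Given nonnegative weights $c_\pi$ with sum 1, draw a permutation $\Pi$ independently of the values, with $P(\Pi=\pi)=c_\pi$. Rank the units so that $X_{[i]}=X_{(\Pi(i))}$. Then $p_i=\sum_\pi c_\pi o_{\pi(i)}$ for every $i$, so each point of $H(\mathbf o)$ is attained. □

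## 3 The constraints

The main theorem is now proved. Frey and Ozturk also describe the same set by inequalities, and in this section we recover that description. Write $\bar p\equiv\frac1m\sum_{i=1}^m p_i$. For $r\in[0,1]$, let $K_r$ be the set of $\mathbf p\in\mathbb R^m$ such that $\bar p=r$ and

$$
\sum_{i\in I}p_i\le\sum_{i=1}^{|I|}B(r;i,m+1-i)\quad\text{for all } I\subseteq\{1,\dots,m\}. \tag{3}
$$

The necessity of (3), which is their Theorem 1, is immediate from Sect. 2. Sufficiency is an instance of Rado's theorem, and we prove it by removing one stratum at a time. The device of merging two adjacent entries is not new. Chan and Li (1983) used it for a theorem on the diagonals of symmetric matrices (see also Carlen and Lieb 2009), and a similar step occurs in the scheduling algorithm of Gonzalez and Sahni (1978).

**Theorem 2** *For each $r\in[0,1]$, we have $K_r=H(\mathbf o)$. Thus, when $F(t)=r$, a vector is produced by some ranking if and only if it has mean $r$ and satisfies (3). The vertices of $K_r$ are exactly the permutations of $\mathbf o$.*

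*Proof* By (1), we have $o_1\ge\dots\ge o_m$ and $\sum_i o_i=E[S]=mr$. Every permutation of $\mathbf o$ therefore lies in the convex set $K_r$, so $H(\mathbf o)\subseteq K_r$.

For the reverse inclusion, we show by induction on $m$ that if $\mathbf p,\mathbf a\in\mathbb R^m$ have equal sums and

$$
\sum_{i\in I}p_i\le\sum_{i=1}^{|I|}a_i\quad\text{for all } I\subseteq\{1,\dots,m\}, \tag{4}
$$

then $\mathbf p\in H(\mathbf a)$. This is trivial for $m=1$. For $m>1$, the choices $I=\{m\}$ and $I=\{1,\dots,m-1\}$ give $a_1\ge p_m\ge a_m$. Thus $a_k\ge p_m\ge a_{k+1}$ for some $k<m$. Put

$$
\mathbf b\equiv(a_1,\dots,a_{k-1},\;a_k+a_{k+1}-p_m,\;a_{k+2},\dots,a_m)\in\mathbb R^{m-1}.
$$

The vectors $(p_1,\dots,p_{m-1})$ and $\mathbf b$ have equal sums, and they again satisfy (4). Indeed, let $I\subseteq\{1,\dots,m-1\}$. If $|I|<k$, the bound is unchanged. If $|I|\ge k$, then (4) for $I\cup\{m\}$ gives

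$$
\sum_{i\in I}p_i\le\sum_{i=1}^{|I|+1}a_i-p_m=\sum_{i=1}^{|I|}b_i .
$$

By induction, $(p_1,\dots,p_{m-1})\in H(\mathbf b)$, so $\mathbf p\in H((\mathbf b,p_m))$. Up to the order of its coordinates, $(\mathbf b,p_m)$ is $\mathbf a$ with $(a_k,a_{k+1})$ replaced by $(p_m,\,a_k+a_{k+1}-p_m)$. Lemma 1 gives $H((\mathbf b,p_m))\subseteq H(\mathbf a)$, completing the induction. Taking $\mathbf a=\mathbf o$ shows that $K_r\subseteq H(\mathbf o)$.

Finally, by the definition of $H(\mathbf o)$, only the permutations of $\mathbf o$ can be vertices. They all lie on one Euclidean sphere, so none is a convex combination of the others distinct from it. Each is therefore a vertex. □

Our last result is Theorem 3 of Frey and Ozturk. As they do, we deduce it from the concavity in $r$ of the bounds in (3). A symmetry argument replaces their computation of second derivatives.

**Theorem 3** *The set $K\equiv\bigcup_{r\in[0,1]}K_r$ is convex.*

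*Proof* Put $g_k(r)\equiv\sum_{i=1}^k B(r;i,m+1-i)$. The functions $g_0(r)=0$ and $g_m(r)=mr$ are linear. For $0<k<m$, let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$, and let $V$ be the $k$th smallest of $U_2,\dots,U_m$. By (1), $g_k(r)$ is the expected number of the $U_j$ that are both at most $r$ and among the $k$ smallest. Apart from ties, which have probability zero, $U_1$ is among the $k$ smallest exactly when $U_1\le V$. By symmetry and independence,

$$
g_k(r)=m\,P\bigl(U_1\le\min(r,V)\bigr)=m\,E[\min(r,V)],
$$

which is concave in $r$. Now $K$ is the subset of the convex set $\{\mathbf p:0\le\bar p\le1\}$ on which all the convex functions $\sum_{i\in I}p_i-g_{|I|}(\bar p)$ are nonpositive. Hence $K$ is convex. □

## 4 An example

The proof of Theorem 1 also produces the weights of the convex combination. To see this, take $m=3$ and $r=1/2$, so that $\mathbf o=(7,4,1)/8$. Consider a ranker who orders the set correctly when exactly one value is at most $t$, and who reverses the correct order otherwise. Table 1 tracks the indicators of the events $\{Z_i\le t\}$ through the three comparisons. The cases $S=1$ and $S=2$ each have probability $3/8$. The cases $S=0$ and $S=3$ each have probability $1/8$, and their indicators never change.

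**Table 1** Indicators and CDF values during sorting when $m=3$ and $r=1/2$

| Stage | Indicators if $S=1$ | Indicators if $S=2$ | $8\,\mathbf q(\mathbf Z)$ |
|---|---|---|---|
| Judgment order | (1, 0, 0) | (0, 1, 1) | (4, 4, 4) |
| After comparing 1 and 2 | (1, 0, 0) | (1, 0, 1) | (7, 1, 4) |
| After comparing 1 and 3 | (1, 0, 0) | (1, 0, 1) | (7, 1, 4) |
| After comparing 2 and 3 | (1, 0, 0) | (1, 1, 0) | (7, 4, 1) |

Reading the last column upward, we start from the true order, interchange positions 2 and 3, and then interchange positions 1 and 2 with probability $1/2$. This gives

$$
\mathbf p=\tfrac12(o_1,o_3,o_2)+\tfrac12(o_3,o_1,o_2).
$$

The resulting ranker makes errors that are independent of the values, but has the same in-stratum CDF values at $t$ as the original ranker. The two need not agree at other points.

## 5 Conclusions and extensions

We have obtained the Frey–Ozturk characterization from two facts. A single comparison spreads two CDF values apart while preserving their sum, and a fixed list of comparisons sorts every set. The linear constraints, from which the original proof starts, become a consequence of the characterization.

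The argument of Sect. 2 extends in two directions. First, the assumption that the units are independent and identically distributed was used there only to evaluate $o_i$ in (1). Theorem 1 therefore holds for any joint distribution of the units in a set, provided that $o_i$ is defined as $P(X_{(i)}\le t)$. This includes sampling without replacement from a finite population.

Second, let $\phi$ be a monotone function with $E|\phi(X_i)|<\infty$ for all $i$. The proof applies with $q_i(\mathbf Z)\equiv E[\phi(Z_i)]$, the roles of $i$ and $j$ in Lemma 1 being interchanged if $\phi$ is nondecreasing. In particular, when the units have finite means, the possible vectors of in-stratum means are exactly the convex combinations of the permutations of $(E[X_{(1)}],\dots,E[X_{(m)}])$.

## References

Carlen, E. A., Lieb, E. H. (2009). Short proofs of theorems of Mirsky and Horn on diagonals and eigenvalues of matrices. *Electronic Journal of Linear Algebra, 18*, 438–441.

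Chan, N. N., Li, K. H. (1983). Diagonal elements and eigenvalues of a real symmetric matrix. *Journal of Mathematical Analysis and Applications, 91*, 562–566.

Frey, J., Ozturk, O. (2011). Constrained estimation using judgment post-stratification. *Annals of the Institute of Statistical Mathematics, 63*, 769–789.

Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming, 153*, 5–11.

Gonzalez, T., Sahni, S. (1978). Preemptive scheduling of uniform processor systems. *Journal of the ACM, 25*, 92–101.

Hardy, G. H., Littlewood, J. E., Pólya, G. (1934). *Inequalities*. Cambridge: Cambridge University Press.

Lim, C. H., Wright, S. J. (2014). Sorting network relaxations for vector permutation problems. arXiv:1407.6609.

MacEachern, S. N., Stasny, E. A., Wolfe, D. A. (2004). Judgement post-stratification with imprecise rankings. *Biometrics, 60*, 207–215.

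Marshall, A. W., Olkin, I., Arnold, B. C. (2011). *Inequalities: theory of majorization and its applications* (2nd ed.). New York: Springer.

McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. *Australian Journal of Agricultural Research, 3*, 385–390.

Nathanson, M. B. (2021). The Muirhead–Rado inequality, 1: Vector majorization and the permutohedron. arXiv:2109.01746.

Pinelis, I. (2019). Generalized semimodularity: order statistics. arXiv:1902.05520.

Rado, R. (1952). An inequality. *Journal of the London Mathematical Society, 27*, 1–6.
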